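# EDITABLE SYSTEMS ARE LEARNABLE: EXACT EXECUTION OF INTERACTING TOOLS FROM TERMINAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can terminal scores teach us to execute tools that interact arbitrarily through hidden memory? We study deterministic systems in which each of $k$ anonymous tools applies an unknown function to a few hidden finite records. Such a system is *editable* if each record can be changed on its own by a short sequence of calls, and no record takes part in editing many others. These sequences are unknown and may depend on the hidden state. We prove that every editable system with a bounded-degree score can be learned exactly, from terminal queries alone, in time polynomial in $k$. No visibility or conditioning assumption is needed, although both the minimal state space and the Hankel rank can be exponential. If the system has no proper quotient, the score may be arbitrary: two call sequences with different scores suffice to recover the entire dynamics in polynomial time. Both results follow from a local-to-global theorem, by which relations among short call sequences determine behavior on sequences of every length. Short edits are necessary for polynomial cost, and a single record shared by all edits can force exponentially long experiments.

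## 1 INTRODUCTION

A learner who sees only final scores must discover what a system remembers before it can learn how tools change that memory. Anonymous (2026) asked when such an execution interface can be learned from replayable scalar experiments. That work gives constructions for projective motions and constant resets, under visibility, separation and conditioning assumptions. Its calibrating tools act record by record, and interacting calls are fitted after coordinates have been obtained. It also shows that algebraic generation can coexist with exponential acquisition cost in a restricted query language. It leaves broader action and law classes as a direction for further work.

We show that, for finite records and tools of bounded support, one controllability condition is enough. The tools may be arbitrary interacting, noninvertible functions. We require only that short sequences editing individual records exist and have bounded overlap. The learner is given no record, support, edit sequence or informative continuation. It nevertheless obtains, in polynomial time, a model that returns the exact score of every call sequence (Theorem 4.1).

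The learner has no known way to set or read a record. The effect of a call may reach the score only after a long computation. Some combinations of records may never affect the score, so the minimal state space need not be a product. Our learner therefore does not look for records. It represents a state by which short call sequences have equivalent effects there, together with their scores. The main technical result is that this table determines its own successor under every tool (Theorem 4.2).

The same method removes all assumptions on the form of the score when the system has no proper quotient. This qualitative property, together with one observed score difference, gives polynomial-time recovery of the dynamics (Theorem 5.1). The score itself may require exponentially many bits to describe.

## 2 RELATED WORK

**Learning states and dynamics.** Query algorithms for automata have cost polynomial in the number of states (Angluin, 1981; 1987), the diversity (Rivest & Schapire, 1994) or the Hankel rank (Beimel et al., 2000). Hankel rank also governs linear predictive state representations (Littman et al., 2001). Cheng (2026) learns random automata from one terminal label per word, again at cost polynomial in the number of states. All these parameters can be exponential for editable systems (Proposition 3.2).

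**Concurrent systems.** Our systems are asynchronous automata (Zielonka, 1987) with a hidden assignment of actions to records. Muscholl & Walukiewicz (2022) learn sound deterministic negotiations at cost polynomial in their distributed size, using known action domains and equivalence queries. They identify the lack of canonical distributed models as a main obstacle to more general results. Henry et al. (2025) discover unknown decompositions using equivalence queries, with guarantees of correctness and termination. We use neither known domains nor equivalence queries. We know of no earlier polynomial bound for arbitrary interacting local functions under this access.

**Hidden variables and interventions.** Planning models with hidden predicates can be learned from state graphs (Bonet & Geffner, 2020) or from suitable sets of traces (Gösgens et al., 2025). Value injection learns circuits from their output by setting named wires (Angluin et al., 2009). Here the interventions and their targets are also hidden.

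**Borrowed ideas.** Decoding states through action relations is the theme of Anonymous (2026). Our test-generation loop is Angluin's consistency loop, applied to a small part of the state space. Table extension uses deductions as in coset enumeration (Todd & Coxeter, 1936). Binary search for a changing reply follows Rivest & Schapire (1993). Low-degree interpolation on Hamming balls and randomly shifted rounding are standard. Our contribution is to prove that, under editability, polynomially many such local steps determine the whole behavior.

## 3 SYSTEMS, ACCESS AND OBJECTIVE

A state is an element of $X=\Sigma_1\times\cdots\times\Sigma_n$, where each *record* has a finite alphabet with at least two values. A map is *supported on* $S\subseteq[n]$ if it changes only records in $S$, and their new values depend only on records in $S$. A public alphabet $A$ names $k\ge2$ tools. Tool $a$ is an unknown map supported on an unknown set $S_a$.

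Write $xw$ for the result of applying the word $w$ to $x$. Let $W_j$ be the set of words of length at most $j$, and let $\lambda$ be the empty word. A query $w$ starts from a fixed hidden state $o$ and returns
$$F(w)=h(ow),\tag{1}$$
where $h$ is an unknown score. Section 6 adds noise.

**Definition 3.1 (Editability).** Let $s\ge2$. The system is *$s$-editable* if $|S_a|\le s$ for all $a$, and there are sets $N_i\ni i$ of size at most $s$ such that:

1. Whenever $x$ and $y$ differ only in record $i$, some word $e\in W_s$, whose induced map is supported on $N_i$, satisfies $xe=y$. We call $e$ an *edit word* for $i$.
2. Each record belongs to at most $s$ of the sets $N_i$.

The learner knows only $A$ and $s$. Edit words may depend on the state. For example, the tools $x_i\leftarrow x_j$ and $x_i\leftarrow\neg x_j$ edit a bit $x_i$, but which one to call depends on hidden values. Condition 2 restricts only edit words, so any number of other tools may read and write the same record. Adding arbitrary tools of support at most $s$ preserves editability.

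**Scores and quotients.** A field-valued function has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ records. A *congruence* is an equivalence relation on $X$ preserved by every tool. The system is *simple* if its only congruences are equality and the total relation. Equivalently, under every nonconstant score, any two states are distinguished by some continuation.

**Execution.** An *exact executor* consists of an initial memory, an update rule for each tool, and a readout that returns $F(w)$ after every word $w$. It makes no queries, and its memory bound is independent of $|w|$. Running times count field operations and every call in every query. Over $\mathbb Q$, bit costs are also polynomial in the bit length of the scores.

**Proposition 3.2 (A family of exponential rank).** *Place $q$-valued records on a connected graph with $n\ge2$ vertices and maximum degree $\Delta$. Suppose each edge carries tools generating a 2-transitive permutation group on its $q^2$ configurations. Put $s=\max\{q^2,\Delta+1\}$, and add any tools of support at most $s$. The system is $s$-editable and simple. For every nonconstant real score, the Hankel matrix $(F(uv))_{u,v}$ has rank at least $q^n-1$.*

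## 4 FROM TERMINAL SCORES TO AN EXACT EXECUTOR

**Theorem 4.1 (Editability implies learnability).** *There is a deterministic learner that, for every $s$-editable system with a score of degree at most $s$, outputs an exact executor in time $k^{O(s^{11})}$. The executor's memory and time per call obey the same bound.*

### 4.1 Obtaining relations without knowing the records

Let $\operatorname{dist}$ denote Hamming distance. A *$D$-local congruence* is a relation $\approx$ on pairs at distance at most $D$ with two properties. It is an equivalence relation on every set of diameter at most $D$, and
$$x\approx y,\quad \operatorname{dist}(xa,ya)\le D\quad\Longrightarrow\quad xa\approx ya.\tag{2}$$

The learner compares states near $o$ using a list of test continuations. Whenever a tool turns an unseparated pair into a separated pair, it prefixes the separating test by that tool. Only polynomially many refinements can occur, although the tests may become much longer than the radius explored.

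**Why one neighborhood suffices.** Suppose two states differ in a few records. Almost every other record has an edit word that avoids this difference and acts identically on both states. The pair can thus be carried near $o$ without disturbing the difference. Consequently, the tests define a local congruence on all of $X$ (Lemma A.2). This transport occurs only in the proof, and the learner never identifies an edit word.

### 4.2 A table that determines its successor

Fix $d\ge1$ and put
$$R=(d+1)s^3,\qquad P=s^2(R+1)+1,\qquad D=2sP.\tag{3}$$
Let $\approx$ be a $D$-local congruence and let $g$ have degree at most $d$. A *valid table* for $x$ is a pair $(\rho,f)$, where $f(u)=g(xu)$ for $u\in W_R$ and
$$\{(u,v)\in W_R^2:xu=xv\}\ \subseteq\ \rho\ \subseteq\ \{(u,v)\in W_R^2:xu\approx xv\}.\tag{4}$$
The executor also stores two objects that do not depend on the state:
$$\Lambda=\{(u,v)\in W_P^2: xu\approx xv\text{ for all }x\},\qquad V=\operatorname{span}\{(g(xu))_{u\in W_P}:x\in X\}.\tag{5}$$

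To apply tool $a$ to a table, proceed as follows.

1. Compute the least equivalence relation $\cong$ on $W_P$ that contains $\rho\cup\Lambda$ and is preserved by appending a common letter within $W_P$.
2. Find any $\varphi\in V$ that is constant on $\cong$-classes and equals $f$ on $W_R$.
3. Return $\rho'=\{(u,v)\in W_R^2:au\cong av\}$ and $f'(u)=\varphi(au)$.

**Theorem 4.2 (Local relations determine global behavior).** *Suppose the system is $s$-editable and $x\approx y$ implies $g(x)=g(y)$.*

*(i) The update sends every valid table for $x$ to a valid table for $xa$.*

*(ii) If $x\approx y$ and $\operatorname{dist}(x,y)\le D/2$, then $g(xw)=g(yw)$ for every word $w$.*

**Why the table does not shrink.** Moving the base of a radius-$R$ table appears to lose one layer. The missing relations can be deduced: commute unrelated edits to the end of a word, and apply a short relation to the beginning. The missing scores follow because an alternating sum of $g$ over $d+1$ disjoint edits vanishes. Both kinds of identity hold at every state, so (5) contains them.

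**Corollary 4.3 (Minimal state and complete tests).** *Under the hypotheses of Theorem 4.1, the following hold with all costs $k^{O(s^{11})}$.*

*(i) There is a code $\kappa$ such that $\kappa(x)=\kappa(y)$ exactly when no continuation distinguishes $x$ from $y$. Both $h(x)$ and $\kappa(xa)$ are computable from $\kappa(x)$ without queries.*

*(ii) Terminal queries determine $\kappa(x)$ after any replayable preparation of $x$, including an arbitrary opaque program counted as one call.*

*(iii) If two such systems agree on the learner's queries for one of them, they agree on every word.*

## 5 DYNAMICS FROM AN ARBITRARY SCORE

An arbitrary score on exponentially many states cannot be learned efficiently. It can still reveal the dynamics.

**Theorem 5.1 (One score difference suffices).** *Let the system be simple and $s$-editable, with $n\ge2$, and let $h$ be any function on $X$. Given words $w_0,w_1$ with $F(w_0)\ne F(w_1)$, a deterministic learner runs in time*
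$$k^{s^{O(1)}}\operatorname{poly}(|w_0|+|w_1|)$$
*and outputs $\rho(o)$ and a rule computing $\rho(xa)$ from $\rho(x)$, for an injective binary code $\rho$ of $X$. The code length and update time are $k^{s^{O(1)}}$, and each bit depends on $s^{O(1)}$ records. Replies are used only through equality comparisons.*

**Relations serve as scores.** For short $u,v$, the bit $[xu\approx xv]$ depends on few records even when $h$ depends on all of them. Theorem 4.2 therefore applies to these bits. If one of them is nonconstant, simplicity forces the relation table to determine the state.

**When all states look alike.** The remaining case is that the measured relations are the same everywhere. We show that all tools then appear to commute. Integer linear algebra connects $w_0$ to $w_1$ by a possibly exponential chain of apparent relations, and binary search finds one that changes a reply. The learner discards that relation and measures again. There are only polynomially many relations to discard.

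## 6 NOISE, LOWER BOUNDS, AND COST

**Corollary 6.1 (Noisy replies).** *Suppose replies carry conditionally centered $\sigma$-sub-Gaussian noise.*

*(i) If $h$ is integer-valued, Theorems 4.1 and 5.1 hold with probability $1-\delta$ after repeating each of their at most $Q$ queries $O(1+\sigma^2\log(2Q/\delta))$ times.*

*(ii) Let the system be $s$-editable. Let $h$ be a sum of arbitrary real functions of at most $s$ records, with each record in at most $s$ terms. In time $k^{s^{O(1)}}\operatorname{poly}(1+\sigma,T,1/\varepsilon,1/\delta)$ one learns a model that, with probability $1-\delta$, predicts every word of length at most $T$ within $\varepsilon$.*

Part (ii) requires no gap between score values and no stability of the dynamics.

**Theorem 6.2 (Limits).**

*(i) Edit length matters. Deterministic exact learning of $s$-editable systems requires $k^{s-1}-1$ queries in the worst case, even for degree-one scores.*

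*(ii) Overlap matters. There are two systems with $O(n)$ tools, bounded alphabets and degree-one scores that differ on some word but agree on all words of length at most $2^{n-1}$. Both satisfy Definition 3.1 with $s=2$, except that one record belongs to every $N_i$.*

*(iii) Bounded degree and simplicity cannot both be dropped. For $2$-editable systems with $n+3$ tools and arbitrary scores, deterministic recovery of the dynamics requires $2^n-1$ queries in the worst case. This holds even when all states are distinguishable and a score difference is supplied.*

By Theorem 4.1 and part (i), the worst-case exponent of $k$ is polynomially related to $s$.

## 7 DISCUSSION AND LIMITATIONS

For finite editable systems with bounded-degree scores, visibility need not be assumed. Polynomially many terminal experiments determine every distinction that can ever affect the score. For simple editable systems, one known score difference exposes the whole state.

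The exponents are large, and we claim no practical efficiency. We recover an executable state but not the original records, which replies do not determine: replacing bits $(x_1,x_2)$ by $(x_1,x_1\oplus x_2)$ and rewriting the tools and score preserves every reply. Our tools are deterministic and have bounded support. The theorems therefore do not contain the continuous and locked-motion results of Anonymous (2026). We leave open stochastic tools, continuous records, and whether the overlap condition can be removed for invertible tools.

## PROOF GUIDE

Appendix A obtains a local congruence from queries. Appendix B proves the results of Section 4, and Appendix C proves Theorem 5.1. Appendix D treats the example, noise and lower bounds. The only nonelementary algorithm we use is that of Kannan & Bachem (1979): a solvable system of linear equations over $\mathbb Z$ can be solved in time polynomial in its bit length.

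## A ACQUIRING A LOCAL CONGRUENCE

Let $\operatorname{diff}(x,y)$ be the set of records where $x$ and $y$ differ. Let $H_j$ be the Hamming ball of radius $j$ about $o$. For $T\subseteq[n]$, put
$$T^+=\{i:N_i\cap T\neq\varnothing\}.$$
Then $T\subseteq T^+$ and $|T^+|\le s|T|$. We repeatedly use the following fact.

**(F)** An edit word for $i\notin T^+$ is supported outside $T$. It commutes with every map supported on $T$, and makes the same change to any two states that agree outside $T$.

A *direct path* from $x$ to $z$ is a concatenation of edit words, one for each record in $\operatorname{diff}(x,z)$. Each changes only its own record when applied, giving it its value in $z$. A direct path exists for every ordering of these records and has length at most $s\operatorname{dist}(x,z)$.

**Lemma A.1.** *A function of degree at most $d$ that vanishes on $H_d$ vanishes everywhere.*

*Proof.* For $x\notin H_d$, choose $d+1$ records of $\operatorname{diff}(x,o)$. Form the alternating sum of the function over all ways to restore a subset of them to their values in $o$. Each term of the function ignores one chosen record, so the sum is zero. Induct on $\operatorname{dist}(x,o)$. ∎

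For a set $E$ of words, write $x\sim y$ if $h(xt)=h(yt)$ for all $t\in E$. This equivalence relation can be measured on states reached by known words.

**Lemma A.2 (Acquisition).** *Let $D\ge s$ and let $p,t$ be words. Let $\mathcal N_j$ be the set of states within distance $j$ of $op'$ for some prefix $p'$ of $p$. Put $m=2s^3D$ and $\Omega=\{ow:w\in W_{s^2D}\}$. In time $k^{O(s^4D)}\operatorname{poly}(1+|p|+|t|)$ one can find $E\ni t$ for which a $D$-local congruence $\approx$ exists with the following properties.*

*(i) If $x\in\mathcal N_m$ and $\operatorname{dist}(x,y)\le D$, then $x\approx y$ exactly when $x\sim y$.*

*(ii) If $s(|u|+|v|)\le D$, the bit $\beta_{u,v}(x)=[xu\approx xv]$ depends on at most $s^2(|u|+|v|)$ records. It takes all its values on $\Omega$ and can be measured there.*

*(iii) If $t=\lambda$ and $h$ has degree at most $m$, then $x\approx y$ implies $h(x)=h(y)$.*

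*Proof.* **Tests.** Put $M=m+sD+s^2$. Let $\mathcal Q$ consist of all words $p'u$ with $p'$ a prefix of $p$ and $u\in W_{sM}$. These words reach every state of $\mathcal N_M$.

Start with $E=\{t\}$. While there are $w,w'\in\mathcal Q$, $a\in A$ and $t'\in E$ with $ow\sim ow'$ and $F(wat')\ne F(w'at')$, add $at'$ to $E$. Each addition splits a class of $\mathcal Q$ and increases the maximum test length by at most one. There are fewer than $|\mathcal Q|$ additions, which gives the time bound. At termination,
$$x,y\in\mathcal N_M,\quad x\sim y\quad\Longrightarrow\quad xa\sim ya\quad\text{for all }a.\tag{6}$$

**Independence of the other records.** Let $T=\operatorname{diff}(x,y)$ have size at most $D$. For a state $z$, form $x_z$ and $y_z$ by replacing the records outside $T^+$ with those of $z$. We claim that the truth of $x_z\sim y_z$ is the same for all $z\in\mathcal N_m$.

Since $m\ge s$, the set $\mathcal N_m$ is connected by single-record changes. It suffices to compare $z,z'\in\mathcal N_m$ differing at one record $i$, and we may assume $i\notin T^+$. Choose an edit word taking $x_z$ to $x_{z'}$. By (F), it also takes $y_z$ to $y_{z'}$. Both trajectories stay within $sD+s^2$ of $z$, so (6) carries $\sim$ along them. Interchanging $z$ and $z'$ proves the claim.

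Define $x\approx y$ by this common truth value. It depends only on $T$ and on the restrictions of $x,y$ to $T^+$. Taking $z=x$ proves (i).

**Congruence properties.** Let $\pi_U$ restore all records outside $U$ to their values in $o$. By the preceding paragraph,
$$x\approx y\iff\pi_Ux\sim\pi_Uy\qquad\text{whenever }U\supseteq\operatorname{diff}(x,y)^+,\ |U|\le m.\tag{7}$$
Reflexivity and symmetry are immediate. For transitivity on a triple of diameter at most $D$, apply (7) to all three pairs with $U=(\operatorname{diff}(x,y)\cup\operatorname{diff}(y,z))^+$. For (2), take $U=(\operatorname{diff}(x,y)\cup S_a)^+$, note that $\pi_U$ commutes with $a$, and use (6). In both cases $|U|\le2sD\le m$.

**Relation bits.** Let $S$ be the union of the supports of the letters of $u$ and $v$. Then $\operatorname{diff}(xu,xv)\subseteq S$, so $\beta_{u,v}(x)$ depends only on $x|_{S^+}$. We have $|S^+|\le s^2(|u|+|v|)\le sD$, so every value occurs on $H_{sD}\subseteq\Omega$. For $x\in\Omega$, the state $xu$ lies in $H_{s^3D+D}\subseteq\mathcal N_m$. Thus (i) makes the bit measurable.

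**Scores.** Under the hypotheses of (iii), let $x\approx y$. The function $z\mapsto h(x_z)-h(y_z)$ has degree at most $m$ and vanishes on $H_m$. By Lemma A.1 it vanishes at $z=x$. ∎

## B EXECUTION FROM SHORT RELATIONS

### B.1 Proof of Theorem 4.2

Fix a valid table for $x$. The states $xu$ with $u\in W_P$ form a set of diameter at most $D$. Hence $\{(u,v):xu\approx xv\}$ is an equivalence relation on $W_P$, preserved by appending letters within $W_P$. It contains $\rho\cup\Lambda$, so
$$u\cong v\quad\Longrightarrow\quad xu\approx xv.\tag{8}$$
In particular, the vector $(g(xu))_u$ solves the linear system in the update.

Let $Z$ be the ball of radius $s(R+1)$ about $x$. All direct paths below start at $x$ and end in $Z$, so their lengths are less than $P$. Note also that $\Lambda$ contains every pair of words in $W_P$ inducing the same map.

**Step 1: two direct paths to the same $z\in Z$ are equivalent under $\cong$.** Induct on $\operatorname{dist}(x,z)$; distance zero is trivial. Write the paths as $pe$ and $p'e'$, where the last edit words $e,e'$ are for records $i,j$. Put $T=N_i\cup N_j$ and $I=\operatorname{diff}(x,z)\cap T^+$.

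Let $\alpha$ be a direct path setting the records of $I\setminus\{i\}$ to their values in $z$. Define $\alpha'$ likewise for $I\setminus\{j\}$. Continue $\alpha$ by a sequence $\gamma$ of edits setting the records of $\operatorname{diff}(x,z)\setminus T^+$ to their values in $z$. The states $x\alpha$ and $x\alpha'$ agree outside $T$. By (F), $\gamma$ makes the same edits after $\alpha'$, and commutes with both $e$ and $e'$.

The induction hypothesis gives $p\cong\alpha\gamma$ and $p'\cong\alpha'\gamma$. Therefore
$$pe\cong\alpha\gamma e\cong\alpha e\gamma,\qquad p'e'\cong\alpha'\gamma e'\cong\alpha'e'\gamma.$$
Since $\gamma$ leaves $T$ unchanged, both $x\alpha e$ and $x\alpha'e'$ equal $x$ with the records of $I$ set as in $z$. The words $\alpha e$ and $\alpha'e'$ have length at most $s|T^+|\le2s^3\le R$. They are related by $\rho$, and appending $\gamma$ completes the step.

**Step 2: every $u\in W_{R+1}$ is equivalent to a direct path to $xu$.** Induct on length. Let $u\in W_R$ satisfy the claim, and let $a$ be a tool. By Step 1, we may take $u\cong\alpha\gamma$, where $\alpha$ edits records in $S_a^+$ and $\gamma$ edits records outside $S_a^+$. By (F), $ua\cong\alpha a\gamma$.

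The state $x\alpha a$ differs from $x$ only in $S_a^+$. Let $\alpha'$ be a direct path to it. Both $\alpha a$ and $\alpha'$ have length at most $s^3+1\le R$, so $\alpha a\cong\alpha'$. By (F) again, $\alpha'\gamma$ is a direct path to $xua$, and $ua\cong\alpha'\gamma$.

Steps 1 and 2 show that $xu=xv$ implies $u\cong v$ on $W_{R+1}$. Together with (8), this proves (4) for $\rho'$ at $xa$.

**Step 3: every solution $\varphi$ gives the true scores on $W_{R+1}$.** For $z\in Z$, let $\psi(z)$ be the common value of $\varphi$ on direct paths to $z$. By Step 2, it suffices to prove $\psi(z)=g(z)$. Induct on $\operatorname{dist}(x,z)$. If this distance is at most $ds^2$, a direct path lies in $W_R$, where $\varphi=f$.

Otherwise, choose $i_0,\dots,i_d\in\operatorname{diff}(x,z)$ with pairwise disjoint sets $N_{i_j}$. Greedy choice works because each selection excludes at most $|N_i^+|\le s^2$ records. Let $y$ be $z$ with these records restored to their values in $x$. Choose a direct path $p$ to $y$, and edit words $e_j$ that, at $y$, set record $i_j$ to its value in $z$.

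For $J\subseteq\{0,\dots,d\}$, let $e_J$ concatenate the words $e_j$ with $j\in J$. Disjointness of supports makes every $pe_J$ a direct path. Each term of $g$ misses at least one of these supports, so
$$\sum_J(-1)^{|J|}g(x'pe_J)=0\qquad\text{for every }x'\in X.\tag{9}$$
Since $\varphi\in V$, it follows that $\sum_J(-1)^{|J|}\varphi(pe_J)=0$. Compare this with (9) at $x'=x$. The terms for proper subsets $J$ agree by induction. The remaining terms give $\psi(z)=g(z)$, which proves (i).

**Global indistinguishability.** Let $x\approx y$ with $\operatorname{dist}(x,y)\le D/2$. Since $2sR\le D/2$, the states $xu$ and $yu$ for $u\in W_R$ together have diameter at most $D$. Equation (2) gives $xu\approx yu$. Thus $g(xu)=g(yu)$, and $xu\approx xv$ exactly when $yu\approx yv$. The table using the largest relation allowed by (4) is therefore valid for both states. Applying the same updates along $w$ gives one table valid for both $xw$ and $yw$. Its entry $f(\lambda)$ proves (ii). ∎

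### B.2 Proof of Theorem 4.1

Use (3) with $d=s$, so that $D=O(s^7)$. Apply Lemma A.2 with $p=t=\lambda$. By part (iii) of that lemma, Theorem 4.2 applies with $g=h$. Part (ii) lets us determine $\Lambda$ and a valid table for $o$ by measurements on $\Omega$.

The space $V$ is spanned by the measured vectors $(h(xu))_{u\in W_P}$ with $x\in\Omega$. Indeed, a linear functional annihilating these vectors defines a function of $x$ of degree at most $s+sP\le sD$. This function vanishes on $H_{sD}$, hence everywhere by Lemma A.1.

Acquisition costs $k^{O(s^4D)}=k^{O(s^{11})}$. Each update computes a closure and solves a linear system of size $k^{O(P)}$. By Theorem 4.2(i), the table after $w$ is valid for $ow$, so $f(\lambda)=F(w)$. Its entries are always true scores, so their bit lengths do not accumulate. ∎

### B.3 Proof of Corollary 4.3

The hypotheses do not depend on the initial state. Let $\kappa(x)$ be the deterministic learner's transcript when its oracle is $F_x(w)=h(xw)$. Equal oracles give equal transcripts. Equal transcripts give the same exact executor, hence equal oracles. This argument also applies to two different systems, proving (iii).

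Given $\kappa(x)$, build the executor for $F_x$. It supplies $h(x)$ and simulates $F_{xa}(w)=F_x(aw)$. Running the learner on this simulation computes $\kappa(xa)$, proving (i). Prefixing every query by the preparation of $x$ proves (ii). ∎

## C RECOVERY UNDER AN ARBITRARY SCORE

Assume the hypotheses of Theorem 5.1. Put $r=s^2+1$ and
$$K=\{(u,v)\in W_r^2:xu=xv\text{ for at least one }x\in X\}.$$
The learner does not know $K$.

### C.1 A consequence of simplicity

**Lemma C.1.** *Suppose words act on a set $Y$, and $u,v$ induce the same map of $Y$ whenever $(u,v)\in K$. Then every letter acts as the identity.*

*Proof.* Write $[w]$ for the map of $Y$ induced by $w$, with composition from left to right. Any two direct paths from $o$ to $z$ induce the same map. If they use the same record order, their corresponding edit words form pairs in $K$. Transposing adjacent records in the order replaces a subword of length at most $2s\le r$ by another with the same endpoints, again a pair in $K$. Call the common map $\theta(z)$.

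For a tool $a$, choose a direct path to $z$ that edits $S_a$ last. Its final part, followed by $a$, has length at most $r$. Replacing that word by direct edits of $S_a$ with the same endpoints gives a direct path to $za$. Thus $\theta(za)=\theta(z)[a]$, and $\theta(ow)=[w]$.

The fibers of $\theta$ form a congruence, so $\theta$ is constant or injective. If it is constant, every $[a]$ is the identity. If it is injective, it identifies $X$ with the monoid $G=\{[w]\}$ acting on itself by right multiplication. Every state can be returned to $o$, so every element has a right inverse and $G$ is a group. Right cosets of any subgroup form a congruence. Simplicity then forces $|G|=|X|$ to be prime, contradicting $n\ge2$. ∎

### C.2 Two possible outcomes of acquisition

Put $R_0=s^{10}$ and $d=2s^2R_0$, and define $R,P,D$ by (3). Apply Lemma A.2 with $2D$ in place of $D$, for any words $p,t$. Set
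$$B(x)=(\beta_{u,v}(x))_{u,v\in W_{R_0}}.$$
By Lemma A.2(ii), the learner can decide whether $B$ is constant on $X$.

**Lemma C.2.** *If $B$ is nonconstant, the learner obtains the code and update rule required by Theorem 5.1.*

*Proof.* Each bit of $B$ depends on at most $d$ records. Suppose $x\approx y$ and $\operatorname{dist}(x,y)\le D$. For $u,v\in W_{R_0}$, the states $xu,xv,yu,yv$ have diameter at most $2D$. The $2D$-local congruence properties give $B(x)=B(y)$. Theorem 4.2 therefore applies to each bit, with $\approx$ restricted to distance $D$.

The relation "$B(xw)=B(yw)$ for all $w$" is a congruence. It is not total, so it is equality. By Theorem 4.2(ii), $\approx$ is equality on pairs at distance at most $D/2$. The two bounds in (4) now coincide, and the only valid relation table for $x$ is
$$\rho(x)=\{(u,v)\in W_R^2:xu=xv\}.$$
Theorem 4.2(i), with $g=0$, computes $\rho(xa)$ from $\rho(x)$ and $\Lambda$. Hence the fibers of $\rho$ form a congruence. Since $\rho$ determines $B$, this congruence is not total, and $\rho$ is injective. Lemma A.2(ii) supplies $\Lambda$, $\rho(o)$ and the bound on the number of records per bit. ∎

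**Lemma C.3.** *Suppose $B$ is constant. For $u,v\in W_{R_0}$, write $u\doteq v$ if $\beta_{u,v}\equiv1$. Then $u\doteq v$ for all $(u,v)\in K$, and $ac\doteq ca$ for all tools $a,c$.*

*Proof.* The equivalence relation $\doteq$ contains every pair in $W_{R_0}^2$ that coincides at some state. In particular it contains $K$. Within $W_{R_0}$, it is preserved by common prefixes because it holds at every state, and by common suffixes because of (2).

For each tool $a$, choose $\bar a\in W_{s^2}$ with $oa\bar a=o$. Evaluating at $o$ and at $oa$ gives $a\bar a\doteq\lambda\doteq\bar aa$. For a word $u$, let $\bar u$ concatenate these words in reverse order. Then $u\doteq v$ implies
$$\bar u\doteq\bar uv\bar v\doteq\bar uu\bar v\doteq\bar v.$$
Below, bars are applied only to words of length at most $2s^5$. Every word in the calculations has length at most $6s^7\le R_0$.

Fix a tool $c$, and let $Y$ be the set of $\doteq$-classes of words $\bar wcw$ with $w\in W_{s^3}$. We claim that $y\mapsto\bar aya$ maps $Y$ into itself. Choose a direct path $\gamma\alpha$ from $o$ to $owa$, where $\gamma$ edits records outside $S_c^+$ and $\alpha$ edits records inside it. Then $|\alpha|\le s^3$, $|\gamma\alpha|\le s^2(s^3+1)\le2s^5$, and $wa\doteq\gamma\alpha$. By (F), $\gamma$ commutes with $c$, so
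$$\bar a\bar w\,c\,wa\ \doteq\ \bar\alpha\bar\gamma\,c\,\gamma\alpha\ \doteq\ \bar\alpha c\alpha.$$
This proves the claim and defines an action of words on $Y$.

A word $u\in W_r$ acts by $y\mapsto\bar uyu$, so the two words of any pair in $K$ act identically. Lemma C.1 gives $\bar aca\doteq c$. Prefixing by $a$ yields $ca\doteq ac$. ∎

### C.3 Finding a false relation

**Lemma C.4.** *Let $\widehat K\subseteq W_r^2$ be a known symmetric set containing $K$ and all pairs $(ac,ca)$. In time $\operatorname{poly}(k^r,|w_0|+|w_1|)$ one can find words $p,t$ and a pair $(u,v)\in\widehat K$ with $F(put)\ne F(pvt)$.*

*Proof.* Call the replacement of a subword $u$ by $v$, for $(u,v)\in\widehat K$, a *rewrite*. We seek a rewrite that changes the reply. List the pairs as $(u_j,v_j)$ for $1\le j\le J$. Let $\#w\in\mathbb Z^A$ count the letters of $w$, and put $\delta_j=\#v_j-\#u_j$. Then $\|\delta_j\|_\infty\le r$. Applying Lemma C.1 to the translation action on $\mathbb Z^A/\langle\delta_1,\dots,\delta_J\rangle$ shows that the $\delta_j$ generate $\mathbb Z^A$.

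For every tool $a$, the set $K$ contains a pair $(\lambda,a\bar a)$ as above. The learner can therefore find in $\widehat K$ a rewrite that inserts a word containing $a$. Use such rewrites until every letter occurs at least $r(J+1)$ times in both $w_0$ and $w_1$. Then sort both words by adjacent swaps. Query after each rewrite, and stop if the reply changes. Otherwise we may assume that $w_0,w_1$ are padded and sorted, and still have different replies.

Solve
$$\#w_1-\#w_0=\sum_jc_j\delta_j$$
in integers with polynomially many bits. By symmetry of $\widehat K$, we may take all $c_j\ge0$. Put $C=\max\{1,c_1,\dots,c_J\}$ and
$$\nu_i=\#w_0+\sum_j\lfloor ic_j/C\rfloor\,\delta_j\qquad(0\le i\le C).$$
We pass from $\nu_i$ to $\nu_{i+1}$ by adding each $\delta_j$ at most once. Every $\nu_i$, and every intermediate vector in these additions, is within $rJ$ in the maximum norm of the segment from $\#w_0$ to $\#w_1$. Its entries are therefore polynomially bounded and at least $r$.

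Let $\operatorname{word}(\nu)$ be the sorted word with letter counts $\nu$. The replies to $\operatorname{word}(\nu_0)$ and $\operatorname{word}(\nu_C)$ differ. Binary search, using $O(1+\log C)$ queries, finds $i$ for which the replies to $\operatorname{word}(\nu_i)$ and $\operatorname{word}(\nu_{i+1})$ differ.

These two words are joined by polynomially many rewrites. To add $\delta_j$, use adjacent swaps to form the suffix $u_j$, replace it by $v_j$, and sort again. Querying along this chain finds a rewrite that changes the reply. ∎

### C.4 Proof of Theorem 5.1

Start with $\widehat K=W_r^2$. Obtain $(p,u,v,t)$ from Lemma C.4, and run the acquisition of Section C.2 with these $p$ and $t$. If $B$ is nonconstant, finish by Lemma C.2.

Suppose $B$ is constant. Since $t\in E$, we have $opu\not\sim opv$. Lemma A.2(i) gives $\beta_{u,v}(op)=0$. By Lemma C.3, the pair $(u,v)$ is neither in $K$ nor of the form $(ac,ca)$. Delete it and its reverse from $\widehat K$, and repeat with the original $w_0,w_1$. The hypotheses of Lemma C.4 remain true.

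Each unsuccessful round shrinks $\widehat K$, so the procedure succeeds within $|W_r|^2$ rounds. All radii are polynomial in $s$, which gives the stated cost. ∎

## D EXAMPLES, NOISE AND LOWER BOUNDS

### D.1 Proof of Proposition 3.2

Take $N_i$ to be an edge containing $i$. Transitivity supplies edit words of length less than $q^2$, and each record lies in at most $\Delta+1$ chosen sets.

The edge tools act 2-transitively on $X$. To see this, take two distinct states and remove leaves from a spanning tree one at a time. Before removing a leaf, use its edge to give it a fixed value in both states. Transitivity suffices if the states agree on that edge. Otherwise use 2-transitivity, leaving the difference at the parent. When one edge remains, the states differ only there and can be sent to a fixed pair.

A 2-transitive action is simple, and adding tools preserves simplicity. Its real permutation representation is the sum of the constants and an irreducible representation of dimension $q^n-1$. The translates of a nonconstant $h$ span a space containing the latter. Since every state is reachable, the Hankel rank is at least $q^n-1$. ∎

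### D.2 Proof of Corollary 6.1

For (i), round each sample mean to the nearest integer and take a union bound.

For (ii), the increment $g_a(x)=h(xa)-h(x)$ depends on at most $s^3$ records. Editability gives $|\Sigma_i|\le|W_s|\le k^{s+1}$. All increments together therefore take at most $N=k^{1+(s+1)s^3}$ values. Put $\eta=\varepsilon/(2T)$, draw $\tau$ uniformly from $[0,1)$, and define
$$\hat g_a=\lfloor g_a/\eta+\tau\rfloor.$$
With probability at least $1-\delta/2$, every value of $g_a/\eta+\tau$ is at distance at least $\delta/(4N)$ from the integers. On this event, estimating $F(wa)-F(w)$ to accuracy $\eta\delta/(8N)$ determines $\hat g_a(ow)$ exactly.

Each $\hat g_a$ has degree at most $s^3$. Apply Theorem 4.1 to each, with parameter $s^3$, and estimate $F(\lambda)$ within $\varepsilon/2$. Allocate total failure probability $\delta/2$ to all averages. For $w=a_1\cdots a_L$, predict the estimate of $F(\lambda)$ plus
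$$\eta\sum_{j=1}^L\hat g_{a_j}(oa_1\cdots a_{j-1}).$$
Since $|\eta\hat g_a-g_a|\le\eta$, the error is at most $\varepsilon/2+L\eta\le\varepsilon$ for $L\le T$. ∎

### D.3 Proof of Theorem 6.2

**Edit length.** This is the classical combination lock. Use one record with values $0,\dots,s-1$, initially $0$, and a secret word $a_1\cdots a_{s-1}$. At value $j<s-1$, tool $a_{j+1}$ increments the record. Every other transition goes to $0$. Any value can be reached from any other within $s$ calls.

Let $h$ indicate the value $s-1$. A reply is nonzero only if the query ends with the secret. After fewer than $k^{s-1}-1$ zero replies, two secrets remain consistent, and they define different functions $F$.

**One shared record.** Use counters $c_1,\dots,c_n\in\{0,1,2\}$ and a shared record $(\phi,b)\in\{0,\dots,5\}\times\{0,1\}$, all initially zero. The score indicates $(\phi,b)=(5,1)$. For $\theta\in\{0,1\}$, define the following tools. A tool does nothing when its condition fails.

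- For every $j$, $v$ and shared value $z$, *set* assigns $c_j=v$ and $(\phi,b)=z$.
- *Add* increments $c_1$ if $c_1<2$.
- For $j<n$, *carry* sets $c_j=0$ and increments $c_{j+1}$ if $c_j=2$ and $c_{j+1}<2$.
- *Spend* decrements $c_n$ and increments $\phi$ if $c_n>0$ and $\phi<5$.
- *Load* assigns $(\phi,b)=(0,\theta)$.

Every single-record change is one *set* call, using counter $1$ for edits of the shared record. Thus only the shared record violates Definition 3.1 with $s=2$.

Along a common word, the two systems agree except possibly in $b$. Their scores can differ only if the last *set* or *load* call is a *load*, followed by five effective *spend* calls. The potential $\sum_j2^{j-1}c_j$ always lies in $[0,4\cdot2^{n-1})$. Carrying preserves it, spending subtracts $2^{n-1}$, and adding increases it by at most one. A distinguishing word therefore contains more than $2^{n-1}$ additions. Conversely, loading and then adding, carrying and spending sufficiently often distinguishes the systems.

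**Arbitrary scores without simplicity.** Use bits $x_1,\dots,x_n,y,z$, initially zero, with a flip tool for each. One further tool is either the identity or the flip of $z$. For a secret $x^*\in\{0,1\}^n$, let
$$h=y+2z\,[x=x^*].$$
The parity of $h$ reveals $y$. Two states with equal $y$ are distinguished by flipping bits until one has $(x,z)=(x^*,1)$. The empty word and the flip of $y$ supply a score difference.

Answer every query with its final value of $y$. After fewer than $2^n-1$ queries, some nonzero $x^*$ has never been the final value of $x$. For that secret, both choices of the extra tool agree with all replies. They disagree on whether the tool changes the state. ∎
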